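# Riding the Noise: A Converse to Group Privacy for Adaptive Collectives Under DP-SGD with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who object to a model's behavior can coordinate the data they contribute in order to change it. When the firm trains with Differentially Private Stochastic Gradient Descent (DP-SGD), Solanki et al. guarantee success to a collective that can cancel everyone else's gradient, less a noise penalty that grows with the dimension. We ask what can be guaranteed without cancellation. We assume $L$-smooth, possibly non-convex losses, and a computationally unbounded collective that knows the training procedure, observes the iterates, and can submit any clipped gradients.

Suppose that training reaches a set of models with probability $p$ when the collective abstains. For a known batch schedule, we prove that $k$ members per batch can come within distance $\alpha C/L$ of that set with probability at least
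$$\Phi\Big(\Phi^{-1}(p)+\frac{k}{\sigma(1+\eta L)}\sqrt{1+\frac{2}{\eta L}}\,\Big).$$
Here $\Phi$ is the standard normal distribution function, $\alpha$ the collective's share of a batch, $C$ the clipping threshold, $\sigma$ the noise multiplier, and $\eta$ the learning rate. The bound holds for every target set, dimension, and number of steps. A one-dimensional example shows that the coefficient of $k$ cannot be improved by more than the factor $1+\eta L$. We also prove a guarantee for hidden i.i.d. batches. Finally, for a known schedule and small steps, we show that a collective with enough members in reserve can approach any target with nearly the root-mean-square turnout that group privacy requires for reaching it.

## 1 Introduction

A model trained on social data depends on the people who supply that data. *Algorithmic Collective Action* studies how a group can use this dependence to steer the model, and how large the group must be [15]. Solanki, Bhange, Aïvodji, and Creager [25] brought this question to private training. They lower-bound the collective's success under DP-SGD [1], find experimentally that tighter privacy raises the critical mass, and model the cost of mobilization as inversely proportional to the privacy budget.

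In their analysis, the collective works against both the other users and the noise. It cancels the other users' gradient and pulls the model straight toward a target, while the noise pushes the model away. Clipping makes this demanding, because a small group can cancel only a small gradient.

The noise also creates options. Two runs on the same data can produce models that decide the same case differently [16]. Suppose that one run in a hundred gives a group of job applicants the decision they want. Can the group arrange to get such a run? It controls neither the firm's random seed nor the other users' records. However, its gradients are added to the same sum as the noise, so it can imitate a slightly different noise sequence. The difficulty is that it acts one step late and with bounded force, while non-convex training may amplify every uncorrected error exponentially.

Group privacy says that a small collective can reach *only* outcomes that the noise reaches with appreciable probability. We prove a converse: a somewhat larger collective can approach *all* such outcomes. Throughout, losses are $L$-smooth, and the collective knows the training procedure, observes the iterates, chooses its clipped gradients freely, and has unlimited computation. Success means ending within a stated distance, at most $\alpha C/L$, of the target set. We make the following contributions:

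- **A guarantee for every target.** For a known batch schedule, about $\sigma\sqrt{\eta L/2}\,[\Phi^{-1}(S^*)-\Phi^{-1}(p)]$ members per batch turn probability $p$ into success $S^*$ when $\eta L$ is small (Theorem 3.1). The dimension, batch size, and horizon enter this number only through $p$.
- **Hidden batches.** A similar guarantee holds when the other records are drawn i.i.d. and never shown to the collective (Theorem 3.3). It rests on a dimension-free Poincaré inequality for the noisy batch gradient.
- **An extremal example.** A one-dimensional loss shows that the first guarantee, at distance $\alpha C/L$, is optimal up to the factor $1+\eta L$. It also shows that the exponent of the second is asymptotically optimal in a regime of small steps and large noise (Theorem 4.1).
- **The cost of mobilization.** For a known schedule, small steps, and enough members in reserve, we bracket the least turnout for each individual loss and target. The two bounds nearly coincide when slightly enlarging the target barely changes its probability (Corollary 5.1).

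## 2 Background

This section fixes notation and recalls the two results between which ours sits.

### 2.1 Collective Action

A firm trains parameters $\theta\in\mathbb R^d$ with a loss $\ell(\theta;z)$. As in the analysis of [25], every batch has the same composition: $k$ records from members of the collective and $m$ from non-members. We write $|\mathcal B|=m+k$ and $\alpha=k/|\mathcal B|$. The *critical mass* is the smallest collective that attains a prescribed success level $S^*$.

**Gradient Redirection.** In the strategy of Hardt et al. [15], the collective makes the mean gradient a positive multiple of $\theta-\theta^*$, where $\theta^*$ is its target. Assuming this can be done with clipped gradients, Theorem 3.1 of [25] states that, with probability $1-\beta$,
$$\|\theta_T-\theta^*\|\le(1-\eta B_{\alpha,C})^T\|\theta_0-\theta^*\|+\frac{\sigma C}{|\mathcal B|}\,\Gamma_T\Big(\sqrt d+\sqrt{2\log(1/\beta)}\Big),$$
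for a contraction rate $B_{\alpha,C}$ and an accumulation factor $\Gamma_T$. Redirection at $\theta$ is possible only if the component of the non-members' mean clipped gradient orthogonal to $\theta-\theta^*$ has norm at most $\alpha C/(1-\alpha)$. We will need no such condition.

### 2.2 Privacy-preserving Training

Let $\operatorname{clip}(\cdot,C)$ be the projection onto the Euclidean ball of radius $C$. From a fixed $\theta_0$, DP-SGD computes, for $t=1,\dots,T$,
$$\theta_t=\theta_{t-1}-\frac{\eta}{|\mathcal B|}\sum_{z\in\mathcal B^0_t}\operatorname{clip}\big(\nabla\ell(\theta_{t-1};z),C\big)+\frac{\eta C}{|\mathcal B|}\,(v_t+\sigma Z_t).\tag{1}$$
Here $\mathcal B_t^0$ holds the non-members' records, $\sigma>0$, and the $Z_t\sim\mathcal N(0,I_d)$ are independent of each other and of the batches. The members' clipped gradients sum to $-Cv_t$, so $\|v_t\|\le k$. We call $v_t$ the *push*. A *strategy* chooses $v_t$ from $\theta_0,\dots,\theta_{t-1}$.

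**Baseline and Turnout.** In the *baseline* run the members abstain, so $v_t=0$. For a Borel set $G$, let $p(G)$ be the baseline probability that $\theta_T\in G$. Realizing a push takes $\lceil\|v_t\|\rceil$ active members. Ignoring the rounding, we say that a strategy has *turnout* at most $\bar k$ if $\frac1T\sum_t\|v_t\|^2\le\bar k^2$ in every run. Every strategy has turnout at most $k$.

Let $\mu=\sqrt T/\sigma$. This is the Gaussian differential privacy parameter of a record that appears in every batch. The following limit on collective action is known. Appendix A.1 includes a short proof.

**Proposition 2.1 (Group privacy [9, 24]).** *Every strategy with turnout at most $\bar k$ satisfies*
$$\Pr[\theta_T\in G]\le\Phi\big(\Phi^{-1}(p(G))+\mu\bar k\big).$$

## 3 A Converse to Group Privacy

This section gives lower bounds on success in terms of the same baseline probability.

### 3.1 Problem Setup

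All results below use two assumptions.

- **(A1) Smoothness.** For every non-member record $z$, the map $\nabla\ell(\cdot\,;z)$ is $L$-Lipschitz on $\mathbb R^d$, with $L>0$.
- **(A2) An informed, adaptive collective.** The collective knows the loss and the hyperparameters, and can realize any push of norm at most $k$. Its computation is unrestricted. It chooses $v_t$ before $Z_t$ is drawn.

We consider two batch models. Under a *known schedule*, the batches $\mathcal B_1^0,\dots,\mathcal B_T^0$ are fixed and known to the collective, as in full-batch training on a known dataset. Under *hidden batches*, each step draws $m$ fresh i.i.d. records from a distribution $\mathcal P_0$. The collective knows $\mathcal P_0$ but is not shown the records.

**Definition of Success.** The target is a Borel set $G$, such as the set of models that give a planted signal the desired label. For a tolerance $r$, let $G^r=\{\theta:\operatorname{dist}(\theta,G)\le r\}$. The success of a strategy is
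$$S=\Pr[\theta_T\in G^r],\qquad r=\tau\,\frac{\alpha C}{L}.$$
For scale, the collective's pushes can have total length $\eta T\alpha C$, and $r$ is a fraction $\tau/(\eta LT)$ of this length. We write $\rho=1+\eta L$.

### 3.2 Theoretical Results

The collective imagines a second training run whose noise is a small edit of the real noise. It chooses the edits online so that the imagined run ends in $G$, and uses its pushes to keep the real run nearby.

**Theorem 3.1 (Known schedule).** *Assume (A1), (A2), and a known schedule. Let $1-1/\rho\le\tau\le1$ and*
$$0\le c\le c_\tau:=\frac k\sigma\sqrt{\frac{\rho+1}{\rho-1}}\;\sqrt{\rho^{-2}-(1-\tau)^2}.\tag{2}$$
*For every $d$, $T$, and target $G$, there is a strategy with*
$$S\ge\Phi\big(\Phi^{-1}(p(G))+c\big).$$
*If $\tau<1$, this strategy has turnout at most $c/\big((1-\tau)\mu\big)$.*

The proof is in Appendix A.3. Although nearby runs may separate by a factor $\rho^T$, no such factor appears in (2).

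To compare with group privacy, define the *probit gap* $c(G)=\Phi^{-1}(S^*)-\Phi^{-1}(p(G))$. Since $c_1\ge k\mu/(\rho\sqrt{\eta LT/2})$, Theorem 3.1 and Proposition 2.1 give the following.

**Corollary 3.2 (Critical mass).** *In the setting of Theorem 3.1, let $\tau=1$ and $0<p(G)<S^*<1$. Success $S^*$ is attainable*
$$\text{if}\quad k\ge\rho\sqrt{\frac{\eta LT}{2}}\;\frac{c(G)}{\mu},\qquad\text{and only if}\quad k\ge\frac{c(G^r)}{\mu}.$$

For example, take full-batch training with $\sigma=50$, $T=2500$, and $\eta L=0.01$, so that $\mu=1$. If $p(G)=0.01$, four members cannot reach $G$ with probability $0.99$. Seventeen members can always come within $\alpha C/L$ of it with that probability, whatever the dataset size and dimension. If $p(G)=10^{-9}$, thirty suffice.

With hidden batches, the collective must also contend with sampling noise. Let $\Lambda$ satisfy
$$\frac m{C^2}\,\Big\|\operatorname{Cov}_{z\sim\mathcal P_0}\big[\operatorname{clip}(\nabla\ell(\theta;z),C)\big]\Big\|_{\rm op}\le\Lambda\quad\text{for all }\theta.\tag{3}$$
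The choice $\Lambda=m$ is always valid, and $\Lambda$ can be much smaller when gradients spread over many directions. Define
$$\nu^2=\sigma^2+\kappa(\sigma)\Lambda,\qquad\kappa(\sigma)=\tfrac{\sigma^2}{4}\big(e^{4/\sigma^2}-1\big)\,e^{1/(2\sigma^2)}.\tag{4}$$
We have $\kappa(\sigma)<23$ for $\sigma\ge1$, and $\kappa(\sigma)\to1$ as $\sigma\to\infty$.

**Theorem 3.3 (Hidden batches).** *Assume (A1), (A2), hidden batches satisfying (3), and $\eta L<\tau\le1$. For every $d$, $T$, and target $G$, there is a strategy, depending only on the step number and the current iterate, with*
$$p(G)\,(1-S)\le\exp\left(-\frac{k^2\big[(1-\eta L)^2-(1-\tau)^2\big]}{2\eta L\,(\nu^2+5k\nu)}\right).\tag{5}$$

The proof is in Appendix A.5. For $\tau=1$, success $S^*$ is therefore attainable once
$$k\ge\nu\,(\sqrt a+5a),\qquad a=\frac{2\eta L}{(1-\eta L)^2}\log\frac1{p(G)(1-S^*)}.$$

**Impact of the Collective's Size.** Under a known schedule, the gain (2) depends on the number of members rather than their share. With hidden batches, $\sigma\ge1$, and fixed $a$, it suffices to have $O(\sigma+\sqrt m)$ members per batch. For fixed $\sigma$, this is a vanishing share of a large batch.

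**Impact of the Noise Multiplier.** At a fixed baseline probability, the sufficient size in Corollary 3.2 is linear in $\sigma$. The baseline probability itself also depends on $\sigma$, so our bounds do not imply that more noise always raises the critical mass.

**Impact of the Clipping Threshold and Architecture.** Solanki et al. ask how clipping thresholds and activation functions affect collective action. In Corollary 3.2, these choices enter only through $L$, the tolerance, and the baseline probabilities. Given $L$ and the baseline probability, no design satisfying our assumptions escapes the guarantee.

## 4 An Extremal Example

This section shows how little the guarantees can be improved. The hard case is a run that starts at a local maximum. It commits to one side within about $1/(\eta L)$ steps, after which a small collective cannot bring it back.

**Theorem 4.1.** *Fix $\eta,L,C,\sigma,\tau>0$, integers $k,T\ge1$, $\Lambda\ge0$, and $p\in(0,1)$. Let $d=1$, $\theta_0=0$,*
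$$\ell(\theta;z)=-\tfrac L2\theta^2+z\theta,\qquad\mathcal P_0=\mathcal N(0,\Lambda C^2/m),$$
*and let $G$ be the closed right half-line with $p(G)=p$. This instance satisfies (A1) and (3), every push is realizable, and for $\Lambda=0$ the schedule is known. As $m\to\infty$, the supremum of $S$ over all strategies tends to $\Phi(\Phi^{-1}(p)+c')$, where*
$$c'=\frac{k}{\sqrt{\sigma^2+\Lambda}}\sqrt{\frac{\rho+1}{\rho-1}}\;\frac{\rho^T-1+\tau}{\sqrt{\rho^{2T}-1}}.\tag{6}$$

The proof is in Appendix A.6. Three consequences follow.

**The Coefficient of $k$.** For any fixed $\tau$, the last factor in (6) tends to $1$ as $T\to\infty$. With $\Lambda=0$ this gives $c'\to\rho\,c_1$. Thus no guarantee valid for all smooth losses and horizons can improve $c_1$ by more than the factor $1+\eta L$, even at an arbitrarily large constant $\tau$. In particular, the factor $\sqrt{\eta LT/2}$ in Corollary 3.2 cannot be removed.

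**The Dependence on the Tolerance.** For $\tau=1-\rho^{-T}$, the last factor in (6) equals $\sqrt{1-(1-\tau)^2}$. With $\Lambda=0$, this is exactly (2) with $\rho^{-2}$ replaced by $1$.

**The Exponent for Hidden Batches.** Let $\tau=1$, let $T\to\infty$, and choose $p=\Phi(-c'/2)$. The limiting optimum has $p(1-S)=\Phi(-c'/2)^2$. As $c'\to\infty$, this equals
$$\exp\left(-(1+o(1))\,\frac{k^2(1+\eta L/2)}{2\eta L\,(\sigma^2+\Lambda)}\right).$$
If also $\eta L\to0$, $\sigma\to\infty$, and $k/\nu\to0$, the ratio of this exponent to the one in (5) tends to $1$.

## 5 Mobilization Cost Analysis

The economic model of [25] posits a mobilization cost equal to an unspecified constant divided by the privacy budget. If cost is measured by turnout and the budget by $\mu$, a law of this form can be derived.

**Corollary 5.1.** *Assume (A1), (A2), and a known schedule. Let $0<p(G)<S^*<1$, $2\eta L\le\tau\le2/3$, and $k\ge\sqrt{\eta LT/\tau}\;c(G)/\mu$. The infimum $\bar k^*$ of the turnouts that attain success $S^*$ satisfies*
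$$\frac{c(G^r)}{\mu}\le\bar k^*\le\frac{c(G)}{(1-\tau)\,\mu}.$$

*Proof.* The lower bound is Proposition 2.1. Since $\rho^{-1}\ge1-\tau/2$, we have $\rho^{-2}-(1-\tau)^2\ge\tau-3\tau^2/4\ge\tau/2$. Hence $c_\tau^2\ge k^2\mu^2\tau/(\eta LT)\ge c(G)^2$, and Theorem 3.1 applies with $c=c(G)$. ∎

When $\tau$ is small and $c(G^r)\approx c(G)$, the constant in the cost law is therefore the probit gap. Group privacy is then nearly tight for the particular loss and target at hand. Curvature governs the size of the reserve that suffices, since decisive steps may come in short bursts.

## 6 Discussion

### 6.1 Arbitrary Decisions Can Be Steered

Kulynych et al. [16] find that private training makes some predictions depend heavily on the random seed. Suppose a prediction score is $1$-Lipschitz in $\theta$ and exceeds its threshold by more than $\alpha C/L$ in a constant fraction of baseline runs. Under the assumptions of Theorem 3.1, with $\eta L\le1$, a collective of $O(1+\sigma\sqrt{\eta L})$ members can secure that decision with probability $0.99$. The same power is available to a group seeking redress and to a malicious one.

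### 6.2 Limitations

Our collective is idealized. Like that of [25], it adapts at every step. It also knows the non-members' loss landscape and can push in every direction, so our hypotheses are not comparable to theirs. We do not claim efficient strategies. The results do not cover fixed feature-label edits, non-smooth losses, momentum, or members who are sampled into batches at random.

The dimension can still matter through $p(G)$, for instance when $G$ is a tiny ball. Some tolerance is unavoidable: if $G$ consists of very fine periodic stripes, the last noise draw decides the outcome. Along directions where the loss is strongly convex with curvature near $L$, the tolerance $\alpha C/L$ is comparable to the displacement the collective can cause. There, the informative statements are those with small $\tau$.

## 7 Related Works

### 7.1 Collective Action

The closest guarantees are the gradient-redirection bounds of [15, 25]. We keep their adaptive collective, and replace the cancellation hypothesis by smoothness, free choice of the push, and a baseline probability.

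### 7.2 Data Poisoning and Online Concentration

Mahloujifar, Mahmoody, and Mohammed [20] show that a fraction $\alpha$ of the parties in a learning protocol can raise a probability $p$ to about $p^{1-\alpha}$. Their attack is efficient, uses plausible data, and applies to general protocols. It needs deterministic aggregation or access to the aggregator's randomness, and its gain vanishes with $\alpha$. Our gain does not vanish with $\alpha$.

Tampering with a random process online goes back to Lichtenstein, Linial, and Saks [17]. Etesami et al. [11, 12] develop online concentration in Hamming distance, for an adversary that may overwrite the random inputs. Beigi et al. [3] give an efficient online form of Talagrand's Gaussian transport inequality, which bounds the expected squared edit. Lemma A.1 is an exact, inefficient counterpart with a budget that holds in every run. These works do not treat a collective that must realize the edits late, with bounded force, through expanding dynamics.

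### 7.3 Private Machine Learning

Ma, Zhu, and Hsu [19] use group privacy to limit poisoning, and report a gap between that limit and their attacks. Nasr et al. [23] show that DP-SGD's accounting is tight on specially chosen instances. We bound the gap on every instance satisfying our assumptions.

Auxiliary trajectories are used in privacy amplification by iteration [7, 13], where noise absorbs a change in the data. We use the idea in reverse. The general link between unlikely noise and control is familiar from large deviations [14].

## 8 Conclusion

For smooth losses and an informed, adaptive collective, the probability that DP-SGD reaches a target by chance bounds the number of members needed to approach it on purpose. Under a known schedule, we determined the best such bound at tolerance $\alpha C/L$ up to the factor $1+\eta L$. How much of this guarantee survives when the collective must fix its records before training remains open.

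## A Proofs

Put $\lambda=\eta L=\rho-1$ and $x_t=|\mathcal B|\theta_t/(\eta C)$. Equation (1) becomes
$$x_t=F_t(x_{t-1})+v_t+\sigma Z_t,\qquad\|v_t\|\le k,\tag{7}$$
where $F_t(x)-x$ is a sum of $m$ vectors of norm at most $1$, one for each non-member record. Clipping is $1$-Lipschitz, so (A1) makes $F_t-\mathrm{id}$ a $\lambda$-Lipschitz map, and $F_t$ is $\rho$-Lipschitz. We keep the name $G$ for the rescaled target. The tolerance becomes
$$R=\tau k/\lambda.$$
For the lower bounds we may assume that $G$ is closed, since taking the closure preserves $G^r$ and does not decrease $p(G)$.

### A.1 Proof of Proposition 2.1

Let $c=\mu\bar k$. Add an unused step $T+1$, with a push chosen so that $\sum_{t\le T+1}\|v_t\|^2=\sigma^2c^2$ in every run. Under both the strategy and the baseline, the iterates are the same function of the batches and the increments $w_t=x_t-F_t(x_{t-1})$.

The likelihood ratio of the strategy to the baseline is $e^{M-c^2/2}$, where $M=\sigma^{-2}\sum_t\langle v_t,w_t\rangle$. Under the baseline, successive conditioning gives $\mathbb E e^{sM-s^2c^2/2}=1$ for all real $s$. Thus $M\sim\mathcal N(0,c^2)$, and the Neyman–Pearson lemma gives the bound. ∎

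### A.2 Online Gaussian Isoperimetry

Let $J(q,b)=\Phi(\Phi^{-1}(q)+b)$, with $J(0,b)=0$ and $J(1,b)=1$. This function is continuous and nondecreasing in each argument. The Gaussian isoperimetric inequality [8, 26] says that if a closed set has standard Gaussian measure $q$, then its closed $b$-neighborhood has measure at least $J(q,b)$.

The next lemma shows that the move into the set can be chosen one block at a time. Passing from a function to the region below its graph is standard in this subject [18], and conditional probabilities are tracked on the probit scale in [10].

**Lemma A.1.** *Let $E\subseteq(\mathbb R^d)^T$ be closed, let $p=\Pr[(Z_t)_{t\le T}\in E]$, and let $c\ge0$. There are Borel maps $u_t=u_t(Z_1,\dots,Z_t)$ such that $\sum_t\|u_t\|^2\le c^2$ always, and*
$$\Pr\big[(Z_t+u_t)_{t\le T}\in E\big]\ge J(p,c).$$

*Proof.* We first show that, for upper semicontinuous $h:\mathbb R^d\to[0,1]$ and $b\ge0$,
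$$\mathbb E\max_{\|u\|\le b}J\Big(h(Z+u),\sqrt{b^2-\|u\|^2}\Big)\ge J(\mathbb Eh(Z),b).\tag{8}$$
The set $A=\{(w,s)\in\mathbb R^{d+1}:\Phi(s)\le h(w)\}$ is closed and has Gaussian measure $\mathbb Eh(Z)$. If $(w,s)$ is within distance $b$ of $A$, there is $(w+u,s')\in A$ with $\|u\|^2+(s-s')^2\le b^2$. Hence
$$\Phi(s)\le J\Big(h(w+u),\sqrt{b^2-\|u\|^2}\Big).$$
Integrating first in $s$ shows that the $b$-neighborhood of $A$ has measure at most the left side of (8). Gaussian isoperimetry now gives (8).

Define
$$h_t(w_1,\dots,w_t)=\Pr[(w_1,\dots,w_t,Z_{t+1},\dots,Z_T)\in E].$$
This function is upper semicontinuous by Fatou's lemma. Set $b_0=c$. Given $w_1,\dots,w_{t-1}$, $b_{t-1}$, and $Z_t$, let $u_t$ attain the maximum inside (8) for $h=h_t(w_1,\dots,w_{t-1},\cdot)$ and $b=b_{t-1}$. A Borel choice exists, since we maximize an upper semicontinuous function over a closed constraint set with $u$ in a fixed compact ball [4, Proposition 7.33]. Put
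$$w_t=Z_t+u_t,\qquad b_t=\sqrt{b_{t-1}^2-\|u_t\|^2}.$$

By (8), the process $J(h_t(w_1,\dots,w_t),b_t)$ is a submartingale. It starts at $J(p,c)$ and ends at the indicator that $(w_1,\dots,w_T)\in E$. Finally, $\sum_t\|u_t\|^2=c^2-b_T^2\le c^2$. ∎

### A.3 Proof of Theorem 3.1

**The Strategy.** Let $E$ be the set of noise sequences for which the baseline ends in $G$. It is closed because the $F_t$ are continuous. Take $u_t$ from Lemma A.1, and define
$$y_0=x_0,\qquad y_t=F_t(y_{t-1})+\sigma(Z_t+u_t).$$
Then $\Pr[y_T\in G]\ge J(p(G),c)$. The collective plays
$$v_t=\operatorname{clip}(\Delta_t,k),\qquad\Delta_t=F_t(y_{t-1})-F_t(x_{t-1}).$$
This is a valid strategy. Knowing the schedule, the collective recovers $Z_1,\dots,Z_{t-1}$ from (7), and these determine $y_{t-1}$.

Write $a_t=\|v_t\|$, $D_t=(\|\Delta_t\|-k)_+$, and $\delta_t=\|y_t-x_t\|$. Since $y_t-x_t=\Delta_t-v_t+\sigma u_t$, we have
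$$\delta_t\le D_t+\sigma\|u_t\|,\qquad a_t+D_t=\|\Delta_t\|\le\rho\,\delta_{t-1}.\tag{9}$$
Also, $a_1=D_1=0$, and $a_t=k$ whenever $D_t>0$.

**The Two Runs Stay Close.** Fix $t$. Let $t-j+1$, with $j\ge1$, be the last index up to $t$ at which $D$ vanishes. By (9), $\delta_{t-j+1}\le\sigma\|u_{t-j+1}\|$. For $t-j+1<i\le t$, it gives $\delta_i\le\rho\delta_{i-1}-k+\sigma\|u_i\|$. Unrolling and applying Cauchy–Schwarz,
$$\delta_t\le\sigma\sum_{i=0}^{j-1}\rho^i\|u_{t-i}\|-k\sum_{i=0}^{j-2}\rho^i\le\sigma c\sqrt{\frac{\rho^{2j}-1}{\rho^2-1}}-k\,\frac{\rho^{j-1}-1}{\lambda}.$$
Let $q=\sqrt{\rho^{-2}-(1-\tau)^2}$. By (2), $\sigma c/\sqrt{\rho^2-1}\le kq/\lambda$. A second use of Cauchy–Schwarz gives
$$q\sqrt{\rho^{2j}-1}+(1-\tau)\le\sqrt{q^2+(1-\tau)^2}\;\rho^j=\rho^{j-1}.$$
Therefore
$$\delta_t\le\frac k\lambda\Big(q\sqrt{\rho^{2j}-1}-\rho^{j-1}+1\Big)\le\frac{\tau k}\lambda=R.$$
This holds in every run, so $S\ge\Pr[y_T\in G]\ge J(p(G),c)$.

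**The Turnout.** Let $N=(\sum_ta_t^2)^{1/2}$. By (9),
$$a_t+D_t\le\rho D_{t-1}+\rho\sigma\|u_{t-1}\|\qquad(t\ge2).$$
Multiply by $a_t$ and sum. Using $a_tD_t=kD_t$, $a_t\le k$, and Cauchy–Schwarz, we obtain
$$N^2\le\lambda k\sum_tD_t+\rho\sigma cN.$$
If $D_t>0$, then $a_t=k$ and $\lambda D_t\le\lambda(\rho R-k)=(\rho\tau-\lambda)k$. Our range of $\tau$ ensures $\rho\tau-\lambda\ge0$, so $\lambda kD_t\le(\rho\tau-\lambda)a_t^2$ for every $t$.

Since $1-(\rho\tau-\lambda)=\rho(1-\tau)$, it follows that $\rho(1-\tau)N^2\le\rho\sigma cN$. For $\tau<1$, this gives $N/\sqrt T\le c/((1-\tau)\mu)$. ∎

### A.4 Two Inequalities for the Noisy Batch Gradient

The variance decomposition below follows Bardet et al. [2]. Applied directly to a sum of $m$ unit vectors, their bound is exponential in $m^2/\sigma^2$. We instead treat one record at a time and keep track of its covariance. See [22] for other bounds on Poincaré constants of sums.

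**Lemma A.2.** *Let $X_1,\dots,X_m$ be i.i.d. in the unit ball of $\mathbb R^d$, with covariance $\Sigma$ and $m\|\Sigma\|_{\rm op}\le\Lambda$. Let $W=\sum_iX_i+\sigma Z$, where $Z$ is an independent standard Gaussian. With $\nu$ as in (4), every bounded Lipschitz $f$ satisfies*
$$\operatorname{Var}f(W)\le\nu^2\,\mathbb E\|\nabla f(W)\|^2.\tag{10}$$

*Proof.* The claim is invariant under translating $W$, so we center the $X_i$. Then $\|X_i\|\le2$ and $\mathbb E\|X_i\|^2\le1$. Put $U=\sum_iX_i$ and $U'=U-X_1$, and define
$$g(x)=\mathbb Ef(x+\sigma Z),\qquad H(x)=\mathbb E\|\nabla f(x+\sigma Z)\|^2.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}f(x+\sigma Z)\le\sigma^2H(x)$. By the law of total variance and the Efron–Stein inequality,
$$\operatorname{Var}f(W)\le\sigma^2\,\mathbb EH(U)+m\,\mathbb E\big[g(U'+X_1)-g(U')\big]^2.\tag{11}$$

Fix $x$, and let $X,X'$ be independent copies of $X_1$. Set
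$$q(y)=g(x+y)-g(x),\qquad\phi_y=\exp\Big(\frac{\langle y,Z\rangle}{\sigma}-\frac{\|y\|^2}{2\sigma^2}\Big)-1.$$
A Gaussian change of measure gives
$$q(y)=\mathbb E_Z\big[(f(x+\sigma Z)-g(x))\,\phi_y\big],\qquad\mathbb E_Z[\phi_y\phi_{y'}]=e^{\langle y,y'\rangle/\sigma^2}-1.$$
Multiply the first identity at $y=X$ by $q(X)$, average over $X$, and apply Cauchy–Schwarz in $Z$:
$$\begin{aligned}\big(\mathbb Eq(X)^2\big)^2&\le\sigma^2H(x)\;\mathbb E\Big[q(X)q(X')\big(e^{\langle X,X'\rangle/\sigma^2}-1\big)\Big]\\&=\sigma^2H(x)\sum_{j\ge1}\frac{\|\mathbb E[q(X)X^{\otimes j}]\|^2}{j!\,\sigma^{2j}}.\end{aligned}$$
Tensors carry the Euclidean norm of their entries. For any square-integrable scalar random variable $Y$, we have $\|\mathbb E[XY]\|^2\le\|\Sigma\|_{\rm op}\mathbb EY^2$. Apply this to each entry of $q(X)X^{\otimes(j-1)}$ and sum, obtaining
$$\|\mathbb E[q(X)X^{\otimes j}]\|^2\le\|\Sigma\|_{\rm op}\,4^{j-1}\,\mathbb Eq(X)^2.$$
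Summing the series yields
$$\mathbb Eq(X)^2\le\|\Sigma\|_{\rm op}\,\tfrac{\sigma^2}4\big(e^{4/\sigma^2}-1\big)H(x).\tag{12}$$

Since $X$ is centered, Jensen's inequality gives $\mathbb E_X[1+\phi_X]\ge e^{-1/(2\sigma^2)}$ for every $Z$. The same change of measure then gives $H(x)\le e^{1/(2\sigma^2)}\mathbb EH(x+X)$. Insert this in (12), set $x=U'$, and average. The last term of (11) is at most $\kappa(\sigma)\Lambda\,\mathbb EH(U)$, which proves (10). ∎

We next use a theorem of Bobkov and Ledoux [6, Theorem 3.1]. Write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. If $W$ satisfies the Poincaré inequality (10), and $f$ is bounded and $\gamma$-Lipschitz with $\gamma\nu<2$, then
$$\operatorname{Ent}\big(e^{f(W)}\big)\le\frac{\nu^2}{2}\Big(\frac{2+\gamma\nu}{2-\gamma\nu}\Big)^2e^{\sqrt5\,\gamma\nu}\;\mathbb E\big[\|\nabla f(W)\|^2e^{f(W)}\big].\tag{13}$$
The following consequence has the form of Maurey's infimum-convolution inequality [21]. Its proof adapts the interpolation of Bobkov, Gentil, and Ledoux [5].

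**Lemma A.3.** *Let $W$ have a density and satisfy (10). Let $V=\nu^2+5k\nu$ and $0<\gamma\le k/V$. For a bounded $\gamma$-Lipschitz function $g$, put $g_s(x)=\min_{\|u\|\le s}g(x+u)$. Then*
$$\mathbb Ee^{g_{\gamma V}(W)}\;\mathbb Ee^{-g(W)}\le1.$$

*Proof.* Put $\xi=\gamma\nu$. Then $1-5\xi\ge\nu^2/V$, so $\xi<1/5$. Hence
$$\Big(\frac{2+\xi}{2-\xi}\Big)^2e^{\sqrt5\xi}\le e^{(20/9+\sqrt5)\xi}\le e^{5\xi}\le\frac1{1-5\xi}\le\frac V{\nu^2}.$$
The constant in (13) is therefore at most $V/2$.

For $\beta\in[-1,1]$, let $s=s(\beta)=(1+\beta)\gamma V/2$. Define
$$M(\beta)=\beta^{-1}\log\mathbb Ee^{\beta g_s(W)},$$
extended continuously by $M(0)=\mathbb Eg_{s(0)}(W)$.

The function $g_s(x)$ is $\gamma$-Lipschitz in each of $x$ and $s$, and $g_{s+s'}=(g_s)_{s'}$. Its right derivative in $s$ therefore equals $-\|\nabla g_s(x)\|$ wherever $g_s$ is differentiable, which is almost everywhere. By dominated convergence, the right derivative of $M$ at $\beta\in[-1,1)\setminus\{0\}$ is
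$$\frac{\beta^{-2}\operatorname{Ent}(e^{\beta g_s})-\frac{\gamma V}2\,\mathbb E\big[\|\nabla g_s\|e^{\beta g_s}\big]}{\mathbb Ee^{\beta g_s}}.$$
This is nonpositive, by (13) for $f=\beta g_s$ and the bound $\|\nabla g_s\|\le\gamma$. Since $M$ is continuous, $M(1)\le M(-1)$, which is the claim. ∎

### A.5 Proof of Theorem 3.3

**Value Functions.** Let $h_t(y)$ be the baseline probability of ending in $G$ from $x_t=y$. Define
$$Q_T(x)=\mathbf 1[\operatorname{dist}(x,G)>R],\qquad Q_{t-1}(x)=\min_{\|v\|\le k}\mathbb E\,Q_t\big(F_t(x)+v+\sigma Z_t\big).$$
The expectation is over the batch and the noise. Gaussian smoothing and dominated convergence make it jointly continuous in $(x,v)$, so a Borel minimizer exists. Playing these minimizers uses only the step number and the current iterate, and fails with probability $Q_0(x_0)$.

With $V=\nu^2+5k\nu$, put
$$\psi(\delta)=\frac{(k-\lambda\delta)_+^2}{2\lambda V},\qquad\Psi(\delta)=\psi(\max\{\delta,k\}).$$
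Both are nonnegative and nonincreasing, and $\psi$ is convex. We prove by backward induction that, for all $x,y$,
$$Q_t(x)\,h_t(y)\le\exp\big(\Psi(R)-\Psi(\|x-y\|)\big).\tag{14}$$
For $t=T$, the left side vanishes unless $\|x-y\|>R$, in which case the right side is at least $1$.

**The Induction Step.** Assume (14) at time $t$. Fix $x,y$, and let $\delta=\max\{\|x-y\|,k\}$ and $A=e^{\Psi(R)-\psi(\delta)}$. We must show that $Q_{t-1}(x)h_{t-1}(y)\le A$.

If $\delta\ge k/\lambda$, then $A\ge1$ and we are done. Otherwise put
$$\gamma=-\psi'(\delta)=\frac{k-\lambda\delta}{V}\in(0,k/V].$$
Convexity of $\psi$ and $\delta\ge k$ give
$$\Psi(\delta')\ge\psi(\delta)-\gamma(\delta'-\delta)_+\qquad\text{for all }\delta'\ge0.\tag{15}$$

Consider the push $v=\operatorname{clip}(y-x,k)$, which does not depend on the batch. Using a common batch and common noise, set
$$X=F_t(x)+v+\sigma Z_t,\qquad Y=F_t(y)+\sigma Z_t.$$
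Since $F_t-\mathrm{id}$ is $\lambda$-Lipschitz,
$$\|X-Y\|\le(\|x-y\|-k)_++\lambda\|x-y\|\le\delta-k+\lambda\delta=\delta-\gamma V.$$
Thus $\|X-y'\|\le\delta+\|Y+u-y'\|$ for every $y'$ and every $\|u\|\le\gamma V$. Fix $\epsilon>0$. By (14), (15), and $Q_t\le1$,
$$Q_t(X)\,\big(h_t(y')+\epsilon\big)\le(A+\epsilon)\,e^{\gamma\|Y+u-y'\|}.\tag{16}$$

Define
$$g(w)=\inf_{y'}\big\{-\log(h_t(y')+\epsilon)+\gamma\|w-y'\|\big\}.$$
This function is bounded and $\gamma$-Lipschitz, and $h_t\le e^{-g}$. Dividing (16) by $h_t(y')+\epsilon$ and minimizing over $y'$ and $u$ gives
$$Q_t(X)\le(A+\epsilon)\,e^{g_{\gamma V}(Y)}.$$
By (3), the vector $Y$ is a translate of one covered by Lemma A.2. Lemma A.3 now yields
$$Q_{t-1}(x)\,h_{t-1}(y)\le\mathbb EQ_t(X)\;\mathbb Eh_t(Y)\le(A+\epsilon)\,\mathbb Ee^{g_{\gamma V}(Y)}\;\mathbb Ee^{-g(Y)}\le A+\epsilon.$$
Letting $\epsilon\to0$ completes the induction.

**The Final Bound.** Take $t=0$ and $x=y=x_0$ in (14). Since $\lambda<\tau\le1$, we have $k<R\le k/\lambda$, and
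$$\Psi(0)-\Psi(R)=\frac{k^2\big[(1-\lambda)^2-(1-\tau)^2\big]}{2\lambda V}.$$
This is (5). ∎

### A.6 Proof of Theorem 4.1

The gradient $-L\theta+z$ is $L$-Lipschitz, and a member can give it any value by choosing $z$. A $1$-Lipschitz map does not increase variance, so (3) holds. The baseline iterate $\theta_T$ has a positive density, so the half-line $G$ exists and is unique.

While no non-member gradient is clipped, (7) reads
$$x_t=\rho_mx_{t-1}+v_t+\zeta_t,\qquad\rho_m=1+\frac{\lambda m}{m+k},\qquad\zeta_t=\sigma Z_t-\frac1C\sum_{z\in\mathcal B_t^0}z.$$
The $\zeta_t$ are i.i.d. $\mathcal N(0,\sigma^2+\Lambda)$.

Let $\mathcal E$ be the event that all $mT$ non-member records satisfy $|z|\le C/2$ and that
$$\rho^T\sum_{t\le T}(k+|\zeta_t|)\le\frac{m+k}{2\lambda}.$$
This event does not depend on the strategy. Gaussian tail bounds give $\Pr[\mathcal E]\to1$ as $m\to\infty$. On $\mathcal E$, induction on $t$ shows that $|L\theta_t|=\lambda C|x_t|/(m+k)\le C/2$, so no non-member gradient is clipped. Hence, on $\mathcal E$,
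$$x_T=\sum_t\rho_m^{T-t}\zeta_t+\sum_t\rho_m^{T-t}v_t.$$

The first sum is a centered Gaussian that does not depend on the strategy. Its variance tends to
$$\omega^2=(\sigma^2+\Lambda)\,\frac{\rho^{2T}-1}{\rho^2-1}.$$
Because $p(G)=p$, the rescaled left endpoint of $G$ tends to $-\omega\Phi^{-1}(p)$.

The second sum is maximized in every run by $v_t\equiv k$, and its maximum tends to $k(\rho^T-1)/\lambda$. Including the tolerance $R=\tau k/\lambda$, the optimal success tends to
$$\Phi\left(\Phi^{-1}(p)+\frac{k(\rho^T-1+\tau)}{\lambda\,\omega}\right).$$
Since $\sqrt{\rho^2-1}/\lambda=\sqrt{(\rho+1)/(\rho-1)}$, the added term equals (6). ∎
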